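# WHAT THREE EXACT PROBABILITY RESPONSES REVEAL ABOUT A DEEP CHOICE HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How likely can a learner be to recover a nested-logit model from three exact probability vectors? When the tree, temperatures and affine input scales are unknown, four responses are known to suffice almost surely, and three are known to fail with some positive probability. We determine the size of this failure. Consider random-utility-compatible trees on $n\ge3$ items, with bounded parameters and slopes bounded away from zero. The supremal worst-case success probability of nonadaptive three-response learners is exactly $(2/3)^{\lfloor (n-1)/2\rfloor}$. For adaptive learners it is $(2/3)^{n/3}$ up to a polynomial factor, so adaptivity changes the exponent. If adjacent temperatures are also separated by a known margin, however small, three deterministic queries identify every model. Without parameter bounds, nonadaptive success is at most $n^{-n/2+o(n)}$. All results concern exact responses and unrestricted computation.

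## 1 INTRODUCTION

What does the fourth response buy? Anonymous (2026) shows that a baseline and three random perturbations identify a nested-logit hierarchy of any depth, and that no three-response learner succeeds almost surely on every target. That lower bound gives no numerical failure probability. It is consistent with three responses working 99% of the time on every model, and also with their almost never working.

We show that the answer depends on the order of the quantifiers. Against any fixed prior, three responses can succeed with probability arbitrarily close to one. Against any fixed learner, some model makes success exponentially unlikely. On bounded parameter classes we find the exact nonadaptive value and the exact adaptive exponent. The two exponents differ, although the number of responses needed for almost-sure recovery is four in both settings.

The proofs view three responses as an arrangement of lines in the plane, on which the hidden tree is drawn. A nearly ternary vertex has three binary resolutions, but the arrangement reveals only one sign about it. This costs a factor $2/3$. The main work is to show that no other configuration costs more, including large nearly flat nests with gaps on many scales.

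## 2 INFORMATION MODEL AND CLOSEST WORK

A model is a rooted tree with leaves $[n]$, in which every internal vertex has at least two children, together with the quantities

$$f_i=b_i+a_ix_i,\qquad f_v=k_v^{-1}\log\sum_{\mathrm{pa}(c)=v}e^{k_vf_c},\qquad \frac{P_c}{P_v}=e^{k_v(f_c-f_v)}. \tag{1}$$

Here $a_i\ne0$ and $P_{\rm root}=1$. A query $x\in\mathbb R^n$ returns the exact vector $p(x)$ of leaf probabilities. We identify a vertex with its *clade*, the set of leaves below it. A *cherry* is a clade of two leaves.

We use the gauge $k_{\rm root}=1$, $b_n=0$. The *gap* of a nonroot internal vertex is $\delta_v=k_v-k_{\mathrm{pa}(v)}$. Let $\mathcal M_n$ be the class of models whose gaps are all positive. These are the reduced random-utility-compatible models, of any arity and with slopes of either sign. For $K>1$, let $\mathcal M_n(K)$ be the subclass with

$$1/K\le|a_i|\le K,\qquad |b_i|\le K,\qquad k_v\le K.$$

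Learners are measurable and may be randomized. Define

$$V_n^{\rm na}(K)=\sup_{\text{learner}}\ \inf_{\theta\in\mathcal M_n(K)}\Pr(\text{the learner outputs }\theta),$$

where the supremum is over nonadaptive learners with three queries. Define $V_n^{\rm ad}(K)$ likewise for adaptive learners. The target is fixed before the learner's coins are drawn.

**What was known about three responses?** The closest result, and to our knowledge the only earlier one for this interface, is that of Anonymous (2026).

| Question | Anonymous (2026) | This paper |
|---|---|---|
| Nonadaptive success on $\mathcal M_n(K)$ | Not quantified | Exactly $(2/3)^{\lfloor(n-1)/2\rfloor}$ |
| Adaptive success on $\mathcal M_n(K)$ | Not quantified | $(2/3)^{n/3+O(\log n)}$ |
| Nonadaptive success on $\mathcal M_n$ | Below one for each learner | At most $n^{-n/2+o(n)}$ |
| Responses on $\mathcal M_n(K)$ with a known gap margin | Four, randomized | Three, deterministic |

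We take three ideas from that paper: inversion on a prescribed tree, comparison of the three refinements of a ternary vertex, and conditioning on successive responses. Our learners, and the quantitative treatment of many vertices at once, are new.

**Other access models and borrowed tools.** Hierarchies have also been learned from tests on triples (Benson et al., 2016; Emamjomeh-Zadeh & Kempe, 2018) and from assortment experiments (Yu et al., 2026). Those bounds count different queries. Identity (2) below is a differenced form of the nested-logit share inversion (Berry, 1994). Our drawings resemble tropical curves with prescribed incoming lines (Gross et al., 2010), though we use no result about such curves. Nearly scale-invariant priors are the classical Hunt–Stein device (Lehmann & Romano, 2005), and finding an empty range of scales by pigeonhole is standard.

## 3 A PLANAR PICTURE AND SHARP SUCCESS PROBABILITIES

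Fix inputs $x^0,x^1,x^2$. For a function $h$ of the input, put $\Delta h=(h(x^1)-h(x^0),\,h(x^2)-h(x^0))$. Write

$$d_i=\Delta x_i,\qquad g_v=(\alpha_v,\beta_v)=\Delta f_v,\qquad \ell_v=\Delta\log P_v,\qquad L_v=\ell_v+\mathbb Rg_v .$$

For internal $v$, put $y_v=\ell_v-k_vg_v$. Superscripts $(1)$ and $(2)$ denote the abscissa and height of a point. By (1),

$$y_{\mathrm{pa}(v)}=\ell_v-k_{\mathrm{pa}(v)}g_v,\qquad\text{and}\qquad y_{\mathrm{pa}(v)}-y_v=\delta_vg_v\ \text{ for internal }v. \tag{2}$$

Thus the lines of all children of $v$ meet at $y_v$. Call a model *transversal* if any two siblings have linearly independent vectors $g$.

**Lemma 1 (Inversion on a given tree).** Among transversal models, with gaps of any sign, the transcript and the subtree at $v$ determine $y_v$ and $L_v$. The transcript and the whole tree determine the model. For a binary tree, the map from its $3n-3$ parameters to the three responses is nonsingular at every transversal model.

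*Proof.* Each $\ell_v$ is observed, and a leaf's line has direction $d_i$. Working upward, $y_v$ is the intersection of the children's lines, and $L_v$ joins it to $\ell_v$. For a child $c$ of $v$, the vector $k_vg_c=\ell_c-y_v$ gives $k_va_c$ if $c$ is a leaf. If $c$ is internal, comparison with $k_cg_c=\ell_c-y_c$ gives $k_v/k_c$. The baseline response then gives the biases through (1). For a binary tree, these formulas are a smooth local left inverse between spaces of equal dimension. □

This is a geometric form of Lemma 10 of Anonymous (2026). It leaves only the tree to be found.

**A three-item illustration.** If the only gap is zero, the three leaf lines are concurrent. A small gap opens a small triangle. When the order of magnitude of the gap is unknown, the triangle's size says almost nothing about the tree. Its orientation takes two values, while there are three possible trees.

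**Theorem 2 (Three-response success).** For every $n\ge3$ and $K>1$,

$$V_n^{\rm na}(K)=(2/3)^{\lfloor(n-1)/2\rfloor},$$

$$\frac1{18n^6}\,(2/3)^{\lfloor(n-2)/3\rfloor}\ \le\ V_n^{\rm ad}(K)\ \le\ (2/3)^{\lfloor(n-2)/3\rfloor}.$$

The impossibility bounds hold even for binary trees with positive slopes and unrestricted queries. The learners can work inside any open input box.

**Learning mechanism.** The learner gives the item lines widely separated slopes with random signs. Inside a known clade that is not flat, the crossings with the steepest line either reveal a smaller clade or leave at most two possible subtrees, both combs. For a comb of the first type, one fair sign decides whether a rival can exist. Breaking ties $2:1$ in favor of the second type gives each type success probability at least $2/3$. Every such guess resolves at least two internal vertices (Appendices A and B.1).

**Impossibility mechanism.** Take a chain of ternary vertices and resolve each by a tiny gap of nearly scale-invariant size, with deeper gaps much smaller than shallower ones. Asymptotically, the $3^t$ resolutions of $t$ vertices induce only $2^t$ transcript distributions (Appendix C).

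**Why adaptivity helps.** If two items are left unmoved by the first perturbation, their responses can reveal the size of the gaps between them. The last query can then be tuned to that size. To stay ambiguous, a ternary vertex needs two nonleaf children, and only about $n/3$ such vertices fit in a tree (Appendix B.3).

## 4 SEPARATED TEMPERATURES AND UNBOUNDED PARAMETERS

On bounded classes, the fourth response is needed only because gaps can approach zero.

**Theorem 3 (Three responses under a margin).** Fix $n\ge3$, $K>1$ and $0<\gamma\le1$. Every open box contains three inputs whose responses identify every model of $\mathcal M_n(K)$ with all gaps at least $\gamma$, among such models. If $(n-2)\gamma<K-1$, two responses have worst-case success zero on this class, even adaptively.

These classes increase to $\mathcal M_n$ as $K\to\infty$ and $\gamma\to0$, which gives the following.

**Corollary 4 (No fixed prior is hard).** For every probability measure on $\mathcal M_n$ and every $\xi>0$, some deterministic nonadaptive three-response learner has average success at least $1-\xi$.

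The lower bound of Anonymous (2026) uses one prior for all learners. By Corollary 4, that method cannot give a uniform failure probability. Our priors depend on the learner, though not on its coins.

The parameter bounds in the exact formula cannot be dropped.

**Proposition 5 (Unbounded parameters).** Let $n\ge4$ and $t=\lfloor n/2\rfloor-1$. On $\mathcal M_n$, every nonadaptive three-response learner has worst-case success at most $2^t/t!=n^{-n/2+o(n)}$.

## 5 LIMITATIONS AND CONCLUSION

Our learners use extremely small perturbations and enumerate trees, so they carry no precision or running-time guarantee. They require ordered temperatures. We do not claim that the suprema are attained. The adaptive value is determined only up to a polynomial factor, and on $\mathcal M_n$ we give only upper bounds on worst-case success. The impossibility results concern the full model, and recovering the tree alone may be easier.

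Within these limits, the value of the fourth response is now quantified. On a bounded class it adds nothing when a gap margin is known. Without a margin, it raises success from an explicit exponentially small level to one.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have had no formal verification or independent review.

## A READING A CLADE FROM THE LINES

### A.1 Design and estimates

Fix a baseline $x^0$ and a number $\Lambda\ge1$. Constants in $O,\Omega,\Theta$ depend only on $n,K,x^0,\Lambda$, and $\varepsilon$ is sufficiently small in terms of these. Use the design

$$d_i=(\varepsilon^{n+i},\ \sigma_i\zeta^i),\qquad \sigma_i\in\{\pm1\},\qquad 0<\zeta\le\varepsilon^{16n}. \tag{3}$$

The *leader* of a clade is its smallest item. Put $\pi_v=P_v(x^0)=\Theta(1)$ and $s_v=\beta_v/\alpha_v$. As a function of the leaf utilities in $v$, $f_v$ has gradient $(P_j/P_v)_{j\in v}$ and bounded Hessian. So if $v$ has leader $i$,

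$$\pi_v\alpha_v=\sum_{j\in v}\pi_ja_j\varepsilon^{n+j}+O(\varepsilon^{2n+2}),\qquad \pi_v\beta_v=\pi_ia_i\sigma_i\zeta^i(1+O(\zeta)). \tag{4}$$

Hence $|s_v|=\Theta(\zeta^i\varepsilon^{-n-i})$. A larger leader makes the slope smaller by a factor $O(\zeta/\varepsilon)$, so every model in $\mathcal M_n(K)$ is transversal. If clades $G\subsetneq v$ share the leader $i$, and $l=\min(v\setminus G)$, then (4) gives

$$\frac{s_G}{s_v}-1=\frac{\pi_la_l}{\pi_ia_i}\,\varepsilon^{l-i}(1+O(\varepsilon)). \tag{5}$$

List the number $1$ and all differences $k_v-k_w$, where $w$ is a strict ancestor of an internal vertex $v$. Call a model of $\mathcal M_n(K)$ *regular* if no ratio of two listed numbers lies in

$$[\varepsilon^{2n},1/\Lambda)\ \cup\ [\zeta^{3n},\zeta^{1/4}). \tag{6}$$

Avoiding the first interval prevents cancellation. Take a nonempty set of gaps $\delta_e$ with maximum $\bar\delta$, integers $l(e)\in[n]$, and coefficients with $|c_e|=\Theta(1)$ whose signs depend only on $l(e)$. Then

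$$\Big|\sum_e\delta_ec_e\varepsilon^{l(e)}\Big|=\Theta(\bar\delta\,\varepsilon^{l^*}),\qquad l^*=\min\{l(e):\delta_e\ge\bar\delta/\Lambda\}. \tag{7}$$

Indeed, gaps below $\bar\delta/\Lambda$ are below $\varepsilon^{2n}\bar\delta$. Among the other terms, those with exponent $l^*$ dominate and share a sign.

### A.2 The local alternatives

Fix a transcript and a set $W$ partitioned into at least two *groups* $G_j$, $j\in I$. Each group is indexed by its leader and carries a given subtree. Let $i_1<i_2$ be the two smallest indices. A *candidate* is a regular model with this transcript in which $W$ is a clade and the groups are clades with the given subtrees.

A candidate's *inner* clades are those strictly between a group and $W$. It is *flat* if it has none. Otherwise we make the following definitions.

- Let $\delta$ be the largest inner gap. An inner clade is *visible* if its gap is at least $\zeta^{1/4}\delta$. By (6), all other inner gaps are below $\zeta^{3n}\delta$.
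- Let $q$ be the smallest leader of a visible clade. The *spine* $S_1\subsetneq\dots\subsetneq S_r$ consists of the visible clades containing $G_q$. Put $S_0=G_q$ and $S_{r+1}=W$.
- For $1\le h\le r+1$, the *layer* $E_h$ is the set of indices of the groups in $S_h\setminus S_{h-1}$.
- Let $\delta_*$ be the largest spine gap. A spine clade is *long* if its gap is at least $\delta_*/\Lambda$. Let $S$ be the largest long spine clade.

The candidate has *type I* if $q=i_1$. It has *type II* if $W\setminus S=G_{i_1}$, which forces $q=i_2$ and $S=S_r$. Otherwise it has *type III*.

A *comb* is a candidate of type I or II whose layers are singletons. Its subtree on $W$ joins the other groups to $G_q$ one at a time, and $|I|\ge3$. Every other nonflat candidate is called *split*. None of these definitions involves $\sigma$.

**Lemma 6 (Local alternatives).**

(a) Either all candidates are flat, or all are split with the same $S$, or all are combs. Combs of the same type have the same subtree on $W$.

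(b) If combs of both types occur, all their inner gaps are below $\zeta^{1/4}$. Moreover, for any type I comb among them, $\sigma_{i_1}\sigma_{i_2}$ equals a value determined by that comb's tree and the signs of its $a_i$.

*Proof.* Abbreviate $L_{G_j},s_{G_j}$ to $L_j,s_j$. The symbols $\pi_j,a_j$ still refer to item $j$. By Lemma 1, all candidates share the lines $L_j$. For $j\ne i_1$, let the *mark* $z_j$ be the height of $L_{i_1}\cap L_j$. The marks are also shared.

*Step 1: locating the marks.* In a flat candidate all lines pass through $y_W$, so the marks coincide. Take a nonflat candidate and put $H=\delta_*\zeta^q$. Every inner clade $e$ off the spine is invisible or has leader greater than $q$, so

$$\delta_e|\beta_e|=O(\zeta^{3/4}H).$$

Let $Z_h$ be the height of $y_{S_h}$. By (2),

$$Z_{h+1}-Z_h=\delta_{S_h}\beta_{S_h}+O(\zeta^{3/4}H).$$

These increments all have the sign of $\beta_{G_q}$ and size $\Omega(\zeta^{1/4}H)$. Their size is $\Theta(H)$ when $S_h$ is long and $O(\varepsilon^{2n}H)$ otherwise.

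By (2), the height of $y_W$ above $L_j$ is

$$o_j=\sum_{e\supsetneq G_j\text{ inner}}\delta_e\beta_e\,(1-s_j/s_e). \tag{8}$$

Each ratio $s_j/s_e$ here is $O(1)$, so $o_j=O(H)$. Measured from $y_W$, the abscissa of $L_j\cap L_{j'}$ is

$$X_{jj'}=\frac{o_j-o_{j'}}{s_j-s_{j'}}. \tag{9}$$

Therefore $z_j=Z_{r+1}-o_j+O(H\zeta/\varepsilon)$. Applying (8) gives

$$z_j=Z_h+O(\zeta^{3/4}H)\qquad(j\in E_h,\ j\ne i_1). \tag{10}$$

If $q\ne i_1$, there is also a mark $z_q$. Applying (5) and (7) to the spine terms of $o_q$ gives

$$|z_q-Z_{r+1}|=\Theta(\varepsilon^{j^*-q}H),\qquad j^*=\min(S\setminus G_q), \tag{11}$$

where $1\le j^*-q<n$. In every type, the marks have diameter $\Theta(H)$. So flat and nonflat candidates cannot coexist, and all nonflat candidates have comparable $H$.

*Step 2: recognizing type III.* Any two marks are at distance $\Theta(H)$ or $O(\varepsilon H)$. This partitions their indices into *coarse clusters*, the same for every candidate. In types I and II, every coarse cluster has diameter $O(\varepsilon^{2n}H)$.

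In type III there is exactly one exception. The cluster $C$ consisting of $q$ and the groups outside $S$ other than $i_1$ has diameter $\Theta(\varepsilon^{j^*-q}H)$, by (10) and (11). So if one candidate has type III, all do, with the same $C$. They share $j^*=\min(I\setminus(C\cup\{i_1\}))$. The exponent then forces them to share $q$, and hence $S$.

*Step 3: ordering the layers.* Now suppose that all candidates have type I or II. In both types, every inner clade $e\supsetneq G_q$ has leader $q$, so $0<\beta_e/\beta_{G_q}\le1+O(\zeta)$ by (4). Hence

$$\frac{\ell^{(2)}_{G_q}-Z_h}{\beta_{G_q}}=k_{\mathrm{pa}(G_q)}-\sum_{G_q\subsetneq e\subsetneq S_h}\delta_e\frac{\beta_e}{\beta_{G_q}}\ \ge\ k_{S_h}-O(\zeta)\ \ge\ \tfrac12 .$$

Each mark is within $O(\varepsilon H)=O(\varepsilon\zeta^q)$ of some $Z_h$. Thus

$$\operatorname{sign}\beta_{G_q}=\operatorname{sign}\big(\ell^{(2)}_{G_q}-z_j\big)\quad\text{for every mark }z_j. \tag{12}$$

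Any two marks are at distance $\Omega(\zeta^{1/4}H)$ or $O(\zeta^{3/4}H)$, which defines shared *fine clusters*. These are the layers, except that $\{i_2\}$ replaces the last layer $\{i_1\}$ in type II.

Given the type, (12) determines the order of the layers. It also determines $S$: remove from $W$ the last coarse cluster in type I, or $G_{i_1}$ in type II. To finish (a), we show that the two types cannot coexist when some fine cluster has two elements.

*Step 4: separating types I and II.* Let $j<j'$ be the two smallest elements of such a cluster, which is a layer in either type. Substitute (8) into (9). Invisible clades contribute $O(\zeta^{2n}\delta)$. A visible clade containing exactly one of $j,j'$ is off the spine, so it lies inside the layer. A visible clade $e$ therefore contributes as follows.

- If it contains both, it contributes $-\delta_e\alpha_e$.
- If it contains only $j$, its leader is $j$, and it contributes $\delta_e\alpha_e(s_e-s_j)/(s_j-s_{j'})$.
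- If it contains only $j'$, its leader is $j'$, and it contributes $O(\zeta\delta)$.

Put $l(e)=\min e$ in the first case and $l(e)=\min(e\setminus G_j)$ in the second. By (4) and (5),

$$X_{jj'}=-\sum_{e\ni j\text{ visible}}\delta_e\,\frac{\pi_{l(e)}a_{l(e)}}{\pi_e}\,\varepsilon^{n+l(e)}(1+O(\varepsilon))+O(\zeta\delta).$$

Also $X_{i_1i_2}=O(H\zeta^{-i_1})$. The difference $X=X_{jj'}-X_{i_1i_2}$ is shared by all candidates.

In type I, $|X|=O(\delta)=O(H\zeta^{-i_1-1/4})$. In type II, the sum includes $S_r$ and so is nonempty. By (7), its size is $\Omega(\varepsilon^{2n}\zeta^{1/4}\delta)=\Omega(\zeta^{3/8}\delta)$. In this type $H\zeta^{-i_1}\le\zeta\delta$, so $|X|=\Omega(H\zeta^{-i_1-5/8})$. The two estimates are incompatible, which proves (a).

*Step 5: rival combs.* Take combs of types I and II, and put primes on the second. Comparability of $H$ and $H'$ gives $\delta_*\zeta^{i_1}=\Theta(\delta_*'\zeta^{i_2})$. So $\delta=O(\zeta^{3/4})$, and regularity of the ratio $\delta/1$ gives $\delta<\zeta^{3n}$. Then $\delta'=O(\zeta^{-n}\delta)<\zeta^{1/4}$.

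In the type I comb, let $S_h$ be the parent of $G_{i_2}$. Then $\ell^{(2)}_{G_{i_2}}-Z_h=k_{S_h}\beta_{G_{i_2}}$. Since $H=O(H')=O(\zeta^{i_2})$, (10) shows that $\ell^{(2)}_{G_{i_2}}-z_{i_2}$ has the sign of $\beta_{G_{i_2}}$. By (12), it also has the sign of $\beta'_{G_{i_2}}$.

The type II comb makes $z_{i_2}$ the extreme mark in the direction of this sign. So in the type I comb, either $\{i_2\}$ is the last layer and $\beta_{G_{i_1}}\beta_{G_{i_2}}>0$, or it is the first layer and this product is negative. The first and last layers are distinct, and the product has the sign of $a_{i_1}a_{i_2}\sigma_{i_1}\sigma_{i_2}$. This proves (b). □

## B THE LEARNERS

### B.1 The nonadaptive learner

**Choosing scales.** Fix an integer $J$. Start with $\Lambda_1=1$. Given $\Lambda_u$, choose $\varepsilon_u<1/\Lambda_u$ small enough for Appendix A and for the input box, and put $\Lambda_{u+1}=\varepsilon_u^{-2n}$. Draw $(\Lambda,\varepsilon)$ uniformly from the first $J$ pairs. Next choose $\zeta_1\le\varepsilon^{16n}$, put $\zeta_{u+1}=\zeta_u^{12n}$, and draw $\zeta$ uniformly from $\zeta_1,\dots,\zeta_J$.

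For each of the two draws, the $J$ possible intervals in (6) are disjoint. A model has at most $n^4$ listed ratios, so any fixed target is regular with probability at least $1-2n^4/J$. Draw independent fair signs $\sigma_i$ and query (3).

**Decoding.** Begin with singleton groups and $W=[n]$. List the candidates, of which Lemma 1 allows at most one per tree. Give up if there are none.

1. If they are split, replace $W$ by their common $S$ and repeat.
2. If they are flat, make the groups in $W$ the children of $W$.
3. If they are combs of one type, adopt their subtree on $W$. If both types occur, adopt type II with probability $2/3$ and type I with probability $1/3$.

After step 2 or 3, make $W$ a single group and reset $W=[n]$. When one group remains, apply Lemma 1.

**Analysis.** Condition on scales for which the target is regular. Until an error occurs, the target is a candidate. So errors occur only in step 3, and the error-free sequence of steps does not depend on $\sigma$. Each comb step reduces the number of groups by at least two, so there are at most $\lfloor(n-1)/2\rfloor$ of them.

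After a comb step, its $i_2$ is never again the leader of a group. The pairs $\{i_1,i_2\}$ of the comb steps therefore form a forest, and the products $\sigma_{i_1}\sigma_{i_2}$ are independent fair signs.

A type II step succeeds with probability at least $2/3$ for either sign. By Lemma 6(b), a type I step succeeds with probability $1$ for one sign and at least $1/3$ for the other, with mean $2/3$. Multiplying, the overall success probability is at least

$$(1-2n^4/J)\,(2/3)^{\lfloor(n-1)/2\rfloor}.$$

Letting $J\to\infty$ gives the lower bound on $V_n^{\rm na}(K)$. □

### B.2 Proof of Theorem 3

Take $\Lambda=K/\gamma$, all $\sigma_i=1$, and $\varepsilon,\zeta$ as in Appendix A with $\zeta^{1/4}<\gamma/K$. Every target has its listed numbers in $[\gamma,K]$ and is therefore regular. Its gaps exceed $\zeta^{1/4}$, so by Lemma 6(b) the decoder never guesses.

A two-response learner is a three-response learner with $x^2=x^0$. By Lemma 7 below, for each value of its coins it recovers only a null set of binary models. If $(n-2)\gamma<K-1$, the class contains an open set of binary models. Fubini's theorem then gives a target with success zero. □

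### B.3 The adaptive learner

Take $J=4n^4$. With probability $1/2$, run the learner of B.1, which always recovers a tree with a single internal vertex. Otherwise proceed as follows. We may assume that the target has nonsibling leaves. Define the *distance* between two such leaves as the sum of the gaps on the path between their parents.

**Measuring a scale.** Choose two *passive* items $i,j$ uniformly at random, and call the others *active*. With probability at least $2/n^2$, they are a nonsibling pair of minimum distance. Assume this. Every internal clade then contains an active item, and we define leaders using active items only.

Draw $(\Lambda,\varepsilon)$ as before. Let the first perturbation be that of (3) on active items and zero on $i,j$. By (2),

$$\mu:=\big|\ell_i^{(1)}-\ell_j^{(1)}\big|=\big|y^{(1)}_{\mathrm{pa}(i)}-y^{(1)}_{\mathrm{pa}(j)}\big|=\Big|\sum_e\pm\,\delta_e\alpha_e\Big|,$$

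where the sum runs along the path. Since $|\alpha_e|\le1$, all nonsibling leaves are at distance at least $\mu$. Clades with the same leader lie on the same side of the path. So (7) gives $\mu>0$ whenever the target avoids the first interval in (6).

If $\mu=0$, give up. Otherwise draw $\zeta$ as before, with $n\zeta_1^{1/4}<\mu$, and draw $\sigma$. Complete (3) on the active items and set $d_i=d_j=(0,\zeta^{n+1})$. The target is regular with probability at least $1/2$.

**Removing the passive items.** For each passive item, guess a label for its parent. The label consists of the leader, the number of active items, and the position among the at most three clades with that active set. Both guesses are right with probability at least $(3n^2)^{-2}$. Restrict candidates to models with these labels, in which $i,j$ are nonsiblings and all nonsibling distances are at least $\mu$. Estimate (4) holds with active items only. These models are transversal, because only the passive leaves have vertical lines.

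Run the decoder on the tree induced by the active items. Represent an internal vertex by the smallest clade with its active set, and a group by the largest. In any tree, a leader and a size specify at most one active set. So the labels and a group's induced subtree determine its full subtree, and hence its line.

An induced edge replaces at most three edges whose clades have the same active set. Its gap is the sum of theirs, which is a listed number. Its vector in (2) is their gap-weighted average. This vector satisfies (4), with $1/\pi_v$ replaced by the corresponding average. Thus (5), (7) and the proof of Lemma 6 apply unchanged.

**Counting guesses.** Suppose that combs of both types occur and that two groups are single items. The combs have different bottom pairs, since only the type I pair contains $G_{i_1}$. In one of the combs, therefore, these two items are nonsiblings. By Lemma 6(b), their distance is below $n\zeta^{1/4}<\mu$, a contradiction.

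So a comb step can require a guess only if at most one of its groups is a single item. Give single-item groups weight one and all other groups weight two. The total weight starts at no more than $n$, never increases, and ends at two. Each step that can require a guess lowers it by at least three. There are thus at most $\lfloor(n-2)/3\rfloor$ such steps, and they do not depend on $\sigma$. The analysis of B.1 gives success at least

$$\frac12\cdot\frac2{n^2}\cdot\frac12\cdot\frac1{9n^4}\cdot(2/3)^{\lfloor(n-2)/3\rfloor}.\qquad\square$$

## C PROOFS OF THE IMPOSSIBILITY BOUNDS

### C.1 Degenerate designs and sign patterns

A design is *degenerate* for a binary tree if some $d_i=0$, or if some cherry $\{i,j\}$ has dependent $d_i,d_j$.

**Lemma 7 (Degenerate designs fail).** Fix a deterministic adaptive learner and a binary tree. The parameters that the learner recovers while using a degenerate design form a Lebesgue null set.

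*Proof.* The response map of a degenerate design is singular everywhere. If $d_i=0$, then $a_i$ and $b_i$ enter only through $b_i+a_ix_i^0$. For a dependent cherry, $\ell_i-\ell_j$ is confined to a fixed line.

An analytic map has locally constant rank outside a null set. There, countably many charts split its domain into slices on which it is constant. Apply this to the first response. On each slice the second query is fixed, so we may apply it again to the second response, and then to the third.

All points of a final slice have the same transcript, so at most one is recovered. If the design is degenerate, the three differentials have a common kernel, and the slice has positive dimension. Fubini's theorem, applied at each of the three stages, proves the claim. □

Let $\nu_R$ be the law of $\eta\in(0,1)^t$ under which the variables $\log(1/\eta_h)$ are independent and uniform on

$$[(2t-2h+1)R,\ (2t-2h+2)R].$$

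On its support, $\eta_t\le e^{-R}$ and $\eta_h\le e^{-R}\eta_{h+1}$.

**Lemma 8 (Only signs survive).** Let $w\in\mathbb R^m$ have a density, and let $\eta\sim\nu_R$ be independent of it. Let $\Phi_T(w,\eta)\in\mathbb R^{m+t}$ be finitely many maps. Suppose that for almost every $w_0$, near $(w_0,0)$,

1. the maps are analytic diffeomorphisms that agree on $\{\eta=0\}$; and
2. each transition $\Phi_{T'}^{-1}\circ\Phi_T$ preserves every set $\{\eta_1=\dots=\eta_h=0\}$.

Then, as $R\to\infty$, uniformly over rules $\widehat T$,

$$\sum_T\Pr\big(\widehat T(\Phi_T(w,\eta))=T\big)\le2^t+o(1).$$

*Proof.* Approximate the density in $L^1$ by a finite mixture of uniform laws on small boxes where the hypotheses hold, and reveal the box. It suffices to treat one box.

Fix $T_0$ and write $\Phi_{T_0}^{-1}\circ\Phi_T(w,\eta)=(w',\eta')$. This map fixes $\{\eta=0\}$ pointwise. By the second hypothesis,

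$$\eta'_h=\sum_{j\le h}c_{hj}(w,\eta)\,\eta_j$$

with smooth coefficients. At $\eta=0$ the Jacobian determinant is $\prod_hc_{hh}(w,0)\ne0$. Uniformly on the support,

$$w'=w+o(1),\qquad \eta'_h=c_{hh}(w,0)\,\eta_h(1+o(1)).$$

In the coordinates $(w,\log|\eta_1|,\dots,\log|\eta_t|)$, the input is uniform on a fixed box times a cube of side $R$. The transition has absolute Jacobian $1+o(1)$ in these coordinates. It moves $w$ by $o(1)$ and each logarithm by $O(1)$.

So the output law is within $o(1)$ in total variation of the input law with signs changed by $(\operatorname{sign}c_{hh})_h$. There are at most $2^t$ sign patterns. The success probabilities of the indices sharing a pattern sum to at most $1+o(1)$. □

We also use a standard continuity fact. Suppose that maps between spaces of equal dimension converge locally in $C^1$ to a map that is nonsingular almost everywhere. Then their images of a fixed density converge in total variation. This follows from the inverse function theorem on small boxes and Scheffé's lemma.

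### C.2 The hard family and the nonadaptive bound

A *skeleton* is a tree with ternary vertices $W_1\subsetneq\dots\subsetneq W_t$ and all other internal vertices binary. Draw its parameters $\omega$ uniformly from a small box whose closure has positive slopes and gaps and satisfies the bounds of $\mathcal M_n(K)$ strictly.

Independently draw $\eta\sim\nu_R$ and a uniform binary refinement $T$, among the $3^t$ possible. At $W_h$, the refinement places two children under a new vertex with inverse temperature $(1+\eta_h)k_{W_h}$. For large $R$, the resulting model lies in $\mathcal M_n(K)$.

We will show that, for every fixed value of the learner's coins, the average success has limit superior at most $(2/3)^t$. Fatou's lemma gives the same bound after averaging over the coins. It therefore bounds the infimum over fixed targets.

The refinements agree at $\eta=0$. Where they are transversal, they also satisfy the second hypothesis of Lemma 8. To see this, take two models with the same transcript, the first having $\eta_1=\dots=\eta_h=0$. The three children of $W_1$ have the same lines in both, and these lines are concurrent. By transversality, the second model places both its new vertex and $W_1$ at their common point. By (2), its $\eta_1$ is zero. The models then share $L_{W_1}$, and the argument continues up to $W_h$.

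**Nonadaptive learners.** Put $t=\lfloor(n-1)/2\rfloor$. Let $W_0$ be a leaf, and give $W_h$ the children $W_{h-1}$ and two new leaves. If a leaf remains, attach it at a binary root.

Fixing the coins fixes the design. By Lemma 7, refinements for which it is degenerate contribute no success.

Every other refinement is transversal at $(\omega,0)$ for almost every $\omega$. This is immediate for a cherry. For siblings $A,B$ with $A$ internal, $A$ contains a cherry, so $\det(d_i,d_j)\ne0$ for some $i\in A$ and $j\in B$. In the Taylor expansion of $\det(g_A,g_B)$ at zero slopes, the coefficient of $a_ia_j$ is a positive multiple of $\det(d_i,d_j)$. This analytic function is therefore nonzero almost everywhere.

By Lemma 1, we may apply Lemma 8 to these refinements, with $w=\omega$ and $\Phi_T$ the three responses. The average success is at most $2^t/3^t+o(1)$. □

### C.3 The adaptive bound

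Put $t=\lfloor(n-2)/3\rfloor$, which we may assume positive. Let $W_0$ be a cherry, and give $W_h$ the children $W_{h-1}$, a new cherry and a new leaf. Attach any remaining leaves one at a time at binary vertices above. All refinements now have the same cherries, and only cherries have two leaf children.

Fix the coins. By Lemma 7, a query that forces a degenerate design leads to failure almost surely. Replacing such queries cannot lower the success probability, so assume that the design is never degenerate. Write $p^s=p(x^s)$.

**The first two responses hide the refinement.** At fixed slopes and temperatures, $p^0$ is an analytic reparametrization of the biases. Condition on $p^0$, which fixes $x^1$. Call leaf $i$ *still* if $x_i^1=x_i^0$. Each skeleton vertex has at most one still child. Each internal clade contains a leaf that is not still, so its $\alpha$ is nonzero almost everywhere.

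For each internal skeleton vertex $v$, define

$$w_v=\begin{cases}k_va_i,&\text{if }v\text{ has a still child }i,\\ y_v^{(1)},&\text{otherwise.}\end{cases}$$

Given $T$ and $\eta$, the pair $(p^1,w)$ determines every abscissa $y^{(1)}$. Indeed, a still leaf gives $y^{(1)}_{\mathrm{pa}(i)}=\ell_i^{(1)}$. Also, the new vertex $N$ below $W_h$ satisfies $\ell_N-y_N=(1+\eta_h)(\ell_N-y_{W_h})$, so either of their abscissas determines the other.

The first coordinates of (2) then give all temperature ratios and the slopes of the moving leaves. The remaining slopes come from $w$. These formulas are analytic, including in $\eta$. Both $(p^1,w)$ and the vector of slopes and skeleton temperatures have $2n-2-t$ free coordinates, so this is a change of variables.

Apply the continuity fact to the two changes of variables in turn. As $\eta\to0$, the law of $(p^0,p^1,w)$ given $(T,\eta)$ converges in total variation to its law under the skeleton. At a cost $o(1)$, we may therefore take it to have that law, independently of $(T,\eta)$.

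Condition on $(p^0,p^1)$. This fixes $x^2$, and $w$ has a density. Let $\Phi_T(w,\eta)\in\mathbb R^{n-1}$ be the log odds of the last response.

**Transversality after conditioning.** We show that at $\eta=0$ every refinement is transversal for almost every $w$. Let $U$ be a union of at least two skeleton children of $v$, taken at inverse temperature $k_v$. With $\pi_c=P_c(x^0)$,

$$k_vg_U=\Big(\ell_U^{(1)}-y_v^{(1)},\ \log\sum_{c\subseteq U}\frac{\pi_c}{\pi_U}e^{k_v\beta_c}\Big). \tag{13}$$

The sum runs over those children. For a still leaf, $k_v\beta_c=w_vd_c^{(2)}$. For any other child, $k_v\beta_c=s_c(\ell_c^{(1)}-y_v^{(1)})$, where $s_c=\beta_c/\alpha_c$. So the direction of $g_U$ depends only on coordinates at and below $v$.

We induct upward. Suppose that the children of $v$ have pairwise distinct directions, as holds for cherries by nondegeneracy. Fix the coordinates below $v$ and vary $w_v$.

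- If $v$ has no still child, the first coordinate of (13) is affine and nonconstant. The second is strictly convex.
- If $U$ includes a still child, the first coordinate is a nonzero constant. The second is strictly monotone.

In both cases, analyticity shows that (13) is parallel to a given direction for only countably many $w_v$. If $U$ is a pair of children of a ternary vertex, it is therefore almost surely transversal to the third child. In the one remaining case, that third child is still. Its line is then vertical, while $\alpha_U\ne0$.

The choice $U=v$ always falls under one of the two listed cases. So $v$ is almost surely transversal to each of its skeleton siblings. Outside cherries, every pair of siblings includes an internal vertex, and the induction is complete.

Freeze the three inputs. Then $(p^0,p^1,w,\eta)$ are local parameter coordinates, so Lemma 1 makes each $\Phi_T$ nonsingular. Lemma 8 bounds the conditional success by $(2/3)^t+o(1)$. Fatou's lemma, applied over $(p^0,p^1)$, completes the proof of Theorem 2. □

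### C.4 Proof of Proposition 5

Take a binary tree with a single cherry on $n-t\ge t+2$ *heavy* items, including item $n$. Select $t$ of its leaves outside the cherry. Draw its parameters uniformly from an open box of valid values within distance $\kappa$ of $a=1$, $b=0$, $k=1$. Let $\bar p$ be its response function.

A uniform bijection $T$ assigns the *light* items $h=1,\dots,t$ to the selected leaves. Item $h$ forms a new cherry with $j=T(h)$. This cherry has gap $\eta_h$, where $\eta\sim\nu_R$, and we write $k_h$ for its inverse temperature. Draw $a_h,c_h$ independently and uniformly from $[1,2]$, and define $b_h$ by

$$k_h(b_h-b_j)=\log\rho+c_h-\log\bar p_j(0).$$

Fix the design. By Lemma 7, we may discard each $T$ for which it is degenerate.

As $\rho\to0$, the heavy log odds tend to those of $\bar p$, and

$$\log\frac{p_h(x)}\rho\ \to\ c_h+\log\frac{\bar p_j(x)}{\bar p_j(0)}+k_h(a_hx_h-a_jx_j),$$

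in $C^1$ in the parameters. The limiting three-response map is block triangular. Its heavy block is nonsingular almost everywhere, by the argument in C.2. Its block in $(c_h,a_h,\eta_h)$ is nonsingular because $d_h,d_j$ are independent. The transcript laws therefore converge in total variation.

In the limit, reveal the heavy parameters and let $\kappa\to0$. By the same continuity fact, the light observations converge in total variation to the values at the three queries of

$$c_h-F(x)+(1+\eta_h)a_hx_h-\eta_hx_{T(h)},$$

where $e^{F(x)}$ is the mean of $e^{x_j}$ over heavy items.

These maps are nonsingular and agree at $\eta=0$. Moreover, $\eta_h=0$ exactly when the $h$th observation plus $F$ is affine in $x_h$ on the three queries. This condition does not involve $T$. Lemma 8, with $w=(a_h,c_h)_h$, bounds the average success by $2^t/t!+o(1)$.

Take the limits in the order $\rho\to0$, $\kappa\to0$, $R\to\infty$, and apply Fatou's lemma over the coins. □
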